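\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{A Short Proof of a Boundary Carleman Inequality for the Heat Equation with Fourier Boundary Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of a Carleman inequality for weak solutions of the heat equation on a bounded $C^2$ domain, with a source in divergence form and a non-homogeneous boundary flux. The solution is observed on an arbitrary non-empty open part of the boundary. The proof consists of one multiplier identity, used with two weights, and one energy estimate. It yields the inequality stated by Villa, with two corrections to its dependence on the parameter $\lambda$. Examples show that both corrections are necessary. We deduce boundary null controllability for bounded Fourier coefficients, sources that decay fast enough at the final time, and globally Lipschitz $C^1$ nonlinearities vanishing at zero.
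\end{abstract}

\section{Introduction}

Null controllability of a parabolic equation is usually derived from a Carleman inequality for its adjoint. If the control is a heat flux through part of the boundary, the only observed quantity is the trace of the adjoint state on that part. If the coefficients are merely bounded, the inequality must also apply to weak solutions.

Let $\Omega\subset\mathbb R^n$ be a bounded connected open set with $C^2$ boundary $\Gamma$ and outward normal $\nu$. Let $\gamma\subset\Gamma$ be non-empty and relatively open. For $T>0$ put $Q=\Omega\times(0,T)$, $\Sigma=\Gamma\times(0,T)$ and $\gamma_T=\gamma\times(0,T)$. Given $A\in L^\infty(Q)^n$, $a\in L^\infty(Q)$ and $b\in L^\infty(\Sigma)$, consider
\begin{equation}\label{lin}
\begin{array}{ll}
y_t-\Delta y+A\cdot\nabla y+ay=g&\text{in }Q,\\
\partial_\nu y+by=f1_\gamma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
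\end{array}
\end{equation}
Its adjoint is a particular case of
\begin{equation}\label{adj}
\begin{array}{ll}
-\psi_t-\Delta\psi=F_1+\nabla\cdot F_2&\text{in }Q,\\
\partial_\nu\psi+F_2\cdot\nu=F_3&\text{on }\Sigma,\\
\psi(T)=\psi_0&\text{in }\Omega.
\end{array}
\end{equation}
A weak solution of \eqref{adj} is a function $\psi$ in $W=L^2(0,T;H^1(\Omega))\cap H^1(0,T;H^1(\Omega)')$ such that $\psi(T)=\psi_0$ and, for almost every $t$,\footnote{The boundary condition is displayed in \cite{V} with $\psi F_2\cdot\nu$ in place of $F_2\cdot\nu$. The weak formulation used in the proof there is \eqref{weak}, and we follow it.}
\begin{equation}\label{weak}
-\langle\psi_t,v\rangle+\int_\Omega\nabla\psi\cdot\nabla v=\int_\Omega(F_1v-F_2\cdot\nabla v)+\int_\Gamma F_3v
\qquad\forall v\in H^1(\Omega).
\end{equation}

Fern\'andez-Cara, Gonz\'alez-Burgos, Guerrero and Puel \cite{FGGP} proved a Carleman inequality for \eqref{adj} with interior observation. They argue by duality, as Imanuvilov and Yamamoto \cite{IY03} do for sources of negative Sobolev order. The version with observation on $\gamma$ is stated by Villa \cite[Theorem 1]{V}, who follows the same route. One starts from an inequality for the homogeneous Neumann condition, adapted in \cite{V} from the work \cite{CEKM} on dynamic boundary conditions. One then solves an auxiliary optimal control problem, estimates its state, transposes, and recovers $\nabla\psi$ by a further energy estimate. Among other boundary inequalities, that of \cite{IY98} also observes $\nabla\psi$ and $\psi_t$. Lefter and Melnig \cite{LM} avoid tangential and time derivatives for homogeneous Robin conditions, on domains of annular type observed on a whole boundary component.

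The proof given here quotes no Carleman inequality and uses no control problem or transposition. It rests on two devices.
\begin{enumerate}
\item \emph{A second weight with half the slope.} Fursikov and Imanuvilov \cite{FI} treat Neumann conditions by adding the identities for two weights with opposite normal derivatives, so that the boundary terms cancel; see also \cite{BP}. We modify their idea. On $\Gamma\setminus\gamma$ our second weight has about half the opposite slope, and we count its identity twice. The gradient term is linear in the slope and becomes non-negative on all of $\Gamma$. The zero-order term is cubic in the slope, so it survives and controls the trace outside $\gamma$.
\item \emph{A damped lifting.} We remove $F_2$ and $F_3$ by subtracting the solution of a heat equation with a large positive potential. A plain energy estimate bounds this solution in the Carleman norms. Splittings of this kind are known for elliptic Carleman inequalities; see Koch, R\"uland and Shi \cite{KRS} and R\"uland and Wang \cite{RW}.
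\end{enumerate}
The weights and the decomposition of the conjugated operator are the classical ones of \cite{FI}, in the form presented in \cite{FG}.

We apply the inequality to \eqref{lin} and to the semi-linear problem
\begin{equation}\label{semi}
\begin{array}{ll}
y_t-\Delta y+F(y)=g&\text{in }Q,\\
\partial_\nu y+by=f1_\gamma&\text{on }\Sigma,\\
y(0)=y_0&\text{in }\Omega.
\end{array}
\end{equation}

\begin{definition}
A function $f\in L^2(\gamma_T)$ is a \emph{null control} for \eqref{lin} or \eqref{semi} if the corresponding weak solution satisfies $y(T)=0$.
\end{definition}

\subsection{Main results}

The weights are built from a classical auxiliary function; see \cite{FI} and \cite[Lemma 3.1]{CEKM}. Its construction is recalled in Appendix \ref{appA}.

\begin{lemma}\label{eta}
There exist $\eta\in C^2(\overline\Omega)$ and $c_0>0$ such that
\begin{equation}\label{H}
\eta>0\ \text{ in }\Omega,\qquad |\nabla\eta|\ge c_0\ \text{ in }\overline\Omega,\qquad \partial_\nu\eta\le-c_0\ \text{ on }\Gamma\setminus\gamma.
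\end{equation}
One can also require $\eta=0$ and $\nabla_\Gamma\eta=0$ on $\Gamma\setminus\gamma$.
\end{lemma}

Fix any $\eta\in C^2(\overline\Omega)$ satisfying \eqref{H}. The last requirement of the lemma is imposed in \cite{V}, but will not be needed. For $s,\lambda>0$ put
\[
\theta=\frac1{t(T-t)},\quad K=e^{2\lambda\|\eta\|_\infty},\quad
\alpha=\theta(K-e^{\lambda\eta}),\quad \xi=\theta e^{\lambda\eta},\quad
\varrho=e^{s\alpha},\quad \tau=s\lambda\xi,
\]
and, for $S=\Sigma$ or $S=\gamma_T$,
\[
I(\psi)=\int_Q\varrho^{-2}\big(\tau|\nabla\psi|^2+\tau^3\psi^2\big),\qquad
J_S(\psi)=\int_S\varrho^{-2}\tau^3\psi^2 .
\]

\begin{theorem}\label{main}
There exist $\lambda_*\ge1$ and $C>0$, depending only on $\Omega$, $\gamma$ and $\eta$, with the following property. Let $T>0$, $\lambda\ge\lambda_*$ and $s\ge s_*:=e^{2\lambda\|\eta\|_\infty}T+\lambda T^2$. For all $F_1\in L^2(Q)$, $F_2\in L^2(Q)^n$, $F_3\in L^2(\Sigma)$ and $\psi_0\in L^2(\Omega)$, the weak solution of \eqref{adj} satisfies
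\begin{equation}\label{carl}
\lambda I(\psi)+J_\Sigma(\psi)\le C\left(\int_Q\varrho^{-2}\big(F_1^2+\tau^2|F_2|^2\big)+\int_\Sigma\varrho^{-2}\tau F_3^2+J_{\gamma_T}(\psi)\right).
\end{equation}
\end{theorem}

\noindent\textbf{Remark (comparison with \cite{V}).} The weights of \cite{V} are
\[
\varrho_0=(\lambda\tau^3)^{-1/2}\varrho,\qquad \varrho_1=(\lambda\tau)^{-1/2}\varrho,\qquad
\varrho_2=\tau^{-1}\varrho,\qquad \varrho_3=\tau^{-1/2}\varrho.
\]
Theorem 1 of that paper assumes $F_1+\nabla\cdot F_2\in L^2(Q)$ and asserts
\begin{multline}\label{villa}
\int_Q\varrho_1^{-2}\big(|\nabla\psi|^2+\psi^2\big)+\int_\Sigma\varrho_0^{-2}\psi^2\\
\le C'\left(\int_Q\varrho^{-2}F_1^2+\int_Q\varrho_2^{-2}|F_2|^2+\int_\Sigma\varrho_3^{-2}F_3^2+\int_{\gamma_T}\varrho_0^{-2}\psi^2\right),
\end{multline}
with an additional term $\int_Q\varrho^{-2}|\psi_t+\Delta\psi|$ inside the parentheses. Since $\tau\ge1$, inequality \eqref{carl} gives \eqref{villa} with $C'=C\lambda$, without that assumption and without that term. The factor $\lambda$ is needed only for the integral over $\Sigma$ on the left. Moreover, \eqref{carl} has a larger weight on $\psi^2$ in $Q$ and a smaller one on $\gamma_T$.

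In \cite{V}, both $C'$ and $s_*$ are stated to be independent of $\lambda$. \emph{Read in that way, the statement is false.} Appendix \ref{appB} shows that in general $C'$ must grow at least linearly in $\lambda$, and that $s_*$ must depend on $\lambda$.

\medskip
Let $\hat\varrho$ and $\hat\varrho_0$ be obtained from $\varrho$ and $\varrho_0$ by replacing $t$ with $\max\{t,T/2\}$.

\begin{theorem}\label{control}
Let $T>0$, $b\in L^\infty(\Sigma)$, and let $F\in C^1(\mathbb R)$ be globally Lipschitz with $F(0)=0$. Fix $\lambda\ge\lambda_*$ and then $s$ large enough. If $y_0\in L^2(\Omega)$ and $\hat\varrho_0g\in L^2(Q)$, then \eqref{semi} has a null control $f$ such that
\begin{equation}\label{cost}
\|\hat\varrho y\|_{L^2(Q)}+\|\hat\varrho_0f\|_{L^2(\gamma_T)}\le C\big(\|\hat\varrho_0g\|_{L^2(Q)}+\|y_0\|_{L^2(\Omega)}\big),
\end{equation}
where $C$ is independent of $g$ and $y_0$.
\end{theorem}

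The hypothesis $\varrho_1g\in L^2(Q)$ of \cite[Theorem 2]{V} implies ours. The estimate stated there has $\varrho,\varrho_0$ on the left and the unweighted norm of $g$ on the right. These two points also have to be changed, as explained at the end of Appendix \ref{appB}.

Theorem \ref{main} is proved in Section \ref{sec2} and Theorem \ref{control} in Section \ref{sec3}.

\section{Preliminary}\label{sec2}

We use the following textbook facts.
\begin{itemize}
\item[(P1)] The space $W$ embeds in $C([0,T];L^2(\Omega))$, and $\frac d{dt}\|u\|_{L^2(\Omega)}^2=2\langle u_t,u\rangle$ for $u\in W$. Problems \eqref{lin} and \eqref{adj} with $L^2$ data, also with further bounded lower-order coefficients, have a unique weak solution in $W$. Its norm is bounded by a constant times the norms of the data \cite[Theorem 10.9]{B}.
\item[(P2)] If $F_2$, $F_3$ and $\psi_0$ vanish, the solution of \eqref{adj} lies in $H^{2,1}(Q)=L^2(0,T;H^2(\Omega))\cap H^1(0,T;L^2(\Omega))$ and $\partial_\nu\psi=0$. This follows by expansion in Neumann eigenfunctions and elliptic regularity \cite[Theorem 9.26]{B}.
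\item[(P3)] There is $\ell\in C^2(\mathbb R^n)$ with $\Omega=\{\ell>0\}$, and with $\ell=0$, $\nabla\ell=-\nu$ on $\Gamma$. It is obtained by truncating the signed distance to $\Gamma$ \cite[Lemma 14.16]{GT}.
\end{itemize}

Throughout this section $\lambda\ge1$ and $s\ge KT+\lambda T^2$. The positive constants $c$, $C$ and those implicit in $O(\cdot)$ do not depend on $s$, $\lambda$, $T$ or the data. We have $\theta\ge4/T^2$, $|\theta'|\le T\theta^2$ and $|\theta''|\le2T^2\theta^3$. Since $\eta\ge0$, the choice of $s$ gives
\begin{equation}\label{par}
\tau\ge\lambda^2,\qquad T\theta\le KT\theta\le s\theta\le\tau/\lambda .
\end{equation}

\subsection{Proof of Theorem \ref{main}}

\textbf{Step 1: the multiplier identity.} We carry out the computation once, for any weight that lies below $\eta$ and agrees with it on $\Gamma$. This weight may have critical points.

\begin{lemma}\label{mult}
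Let $\zeta\in C^2(\overline\Omega)$ satisfy $\zeta\le\eta$ in $\Omega$ and $\zeta=\eta$ on $\Gamma$. Put
\[
\phi=s\theta(e^{\lambda\zeta}-K),\qquad \sigma=s\lambda\theta e^{\lambda\zeta},\qquad \mu=\lambda\sigma|\nabla\zeta|^2 .
\]
Then every $p\in C^1_c((0,T);H^2(\Omega))$ with $\partial_\nu p=0$ satisfies
\begin{multline}\label{one}
\frac13\int_Q\mu e^{2\phi}\big(|\nabla p|^2+|\nabla\phi|^2p^2\big)
+\int_\Sigma\varrho^{-2}\,\partial_\nu\zeta\,\big(\tau|\nabla p|^2-2\tau^3|\nabla\zeta|^2p^2\big)\\
\le\int_Q\varrho^{-2}|p_t+\Delta p|^2+CI(p)+\frac C\lambda J_\Sigma(p),
\end{multline}
where $C$ depends only on $n$ and $\|\zeta\|_{C^2}$.
\end{lemma}

\begin{proof}
We have $e^\phi\le\varrho^{-1}$ and $\sigma\le\tau$, with equality on $\Sigma$. By differentiation and \eqref{par},
\begin{equation}\label{bounds}
\begin{gathered}
\nabla\phi=\sigma\nabla\zeta,\qquad D^2\phi=\lambda\sigma\,\nabla\zeta\otimes\nabla\zeta+O(\tau),\qquad \Delta\phi=\mu+O(\tau),\\
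\mu=O(\lambda\tau),\qquad \nabla\mu=O(\tau^2),\qquad |\phi_t|+|\nabla\phi_t|=O(\tau^2/\lambda),\qquad \phi_{tt}=O(\tau^3).
\end{gathered}
\end{equation}
Let $w=e^\phi p$. From $\nabla w-w\nabla\phi=e^\phi\nabla p$ we get
\begin{equation}\label{wp}
|\nabla w|^2+|\nabla\phi|^2w^2\ge\tfrac13e^{2\phi}\big(|\nabla p|^2+|\nabla\phi|^2p^2\big),\qquad
\int_Q\big(\tau|\nabla w|^2+\tau^3w^2\big)\le CI(p).
\end{equation}
Set $V=|\nabla\phi|^2-\phi_t$, $M_1w=\Delta w+Vw$ and $M_2w=w_t-2\nabla\phi\cdot\nabla w-2\mu w$. Then
\begin{equation}\label{conj}
M_1w+M_2w=e^\phi(p_t+\Delta p)+(\Delta\phi-2\mu)w .
\end{equation}
Since $4M_1w\,M_2w\le(M_1w+M_2w)^2$ and $(\Delta\phi-2\mu)^2\le C\lambda^2\tau^2\le C\tau^3$, it follows that
\begin{equation}\label{upper}
\int_QM_1w\,M_2w\le\int_Q\varrho^{-2}|p_t+\Delta p|^2+CI(p).
\end{equation}

To compute the left side, apply Green's formula to $\Delta w\,M_2w$ and use
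\begin{align*}
-\nabla w\cdot\nabla M_2w&=\big(-\tfrac12\partial_t+\nabla\phi\cdot\nabla+2\mu\big)|\nabla w|^2+2D^2\phi(\nabla w,\nabla w)+2w\nabla\mu\cdot\nabla w,\\
Vw\,M_2w&=-V\big(-\tfrac12\partial_t+\nabla\phi\cdot\nabla+2\mu\big)w^2 .
\end{align*}
One more integration by parts gives
\begin{align}
\int_QM_1w\,M_2w={}&\int_Q\Big(2D^2\phi(\nabla w,\nabla w)+(2\mu-\Delta\phi)|\nabla w|^2+2w\nabla\mu\cdot\nabla w+Rw^2\Big)\notag\\
&+\int_\Sigma\Big(\partial_\nu w\,M_2w+\partial_\nu\phi\,\big(|\nabla w|^2-Vw^2\big)\Big).\label{id}
\end{align}
These operations are valid because $M_2w\in H^1(\Omega)$ and $|\nabla w|^2\in W^{1,1}(\Omega)$ for each $t$. By \eqref{bounds}, the coefficient $R$ is
\begin{align*}
R&=\nabla\phi\cdot\nabla V-\tfrac12V_t+(\Delta\phi-2\mu)V\\
&=2D^2\phi(\nabla\phi,\nabla\phi)-2\nabla\phi\cdot\nabla\phi_t+\tfrac12\phi_{tt}+(\Delta\phi-2\mu)V
=\mu|\nabla\phi|^2+O(\tau^3).
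\end{align*}
Hence the integrand over $Q$ on the right of \eqref{id} is at least
\[
\mu\big(|\nabla w|^2+|\nabla\phi|^2w^2\big)-C\big(\tau|\nabla w|^2+\tau^3w^2\big).
\]
On $\Sigma$ we have $\partial_\nu w=w\,\partial_\nu\phi$, so the boundary integrand equals
\[
\partial_\nu\phi\,\big(|\nabla w-w\nabla\phi|^2-2|\nabla\phi|^2w^2\big)+\partial_\nu\phi\,\big(ww_t+(\phi_t-2\mu)w^2\big).
\]
The first summand is the boundary integrand in \eqref{one}. After integration by parts in $t$, the second becomes $w^2$ times
\[
-\tfrac12\partial_\nu\phi_t+(\phi_t-2\mu)\partial_\nu\phi=O(\tau^3/\lambda).
\]
Now \eqref{one} follows from \eqref{wp} and \eqref{upper}.
\end{proof}

\noindent\textbf{Step 2: the homogeneous Neumann condition.}

\begin{lemma}\label{neu}
There is $\lambda_*=\lambda_*(\Omega,\gamma,\eta)\ge1$ such that the following holds for $\lambda\ge\lambda_*$. If $p\in H^{2,1}(Q)$ vanishes for $t$ near $0$ and $T$, and $\partial_\nu p=0$, then
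\begin{equation}\label{carlN}
\lambda I(p)+J_\Sigma(p)\le C\left(\int_Q\varrho^{-2}|p_t+\Delta p|^2+J_{\gamma_T}(p)\right).
\end{equation}
\end{lemma}

\begin{proof}
Mollification in $t$ preserves the boundary condition and converges in $H^{2,1}(Q)$. We may therefore assume $p\in C_c^1((0,T);H^2(\Omega))$.

Let $d=\max\{-\partial_\nu\eta,0\}$, a continuous function on $\Gamma$. Given $\varepsilon\in(0,1)$, choose a smooth function $m\ge0$ on $\mathbb R^n$ with $\frac32d\le m\le\frac32d+\varepsilon$ on $\Gamma$. With $\ell$ from (P3), put
\[
\tilde\eta=\eta-m\ell .
\]
Then $\tilde\eta\le\eta$ in $\Omega$, while $\tilde\eta=\eta$ and $\nabla\tilde\eta=\nabla\eta+m\nu$ on $\Gamma$. In particular,
\begin{equation}\label{sign1}
\partial_\nu\eta+2\partial_\nu\tilde\eta\ge3(\partial_\nu\eta+d)\ge0\qquad\text{on all of }\Gamma .
\end{equation}
On $\Gamma\setminus\gamma$ we have $\partial_\nu\eta=-d\le-c_0$ and $\partial_\nu\tilde\eta=d/2+O(\varepsilon)$. On that set, therefore,
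\begin{align}
-\partial_\nu\eta\,|\nabla\eta|^2-2\partial_\nu\tilde\eta\,|\nabla\tilde\eta|^2
&=d\big(|\nabla_\Gamma\eta|^2+d^2\big)-d\big(|\nabla_\Gamma\eta|^2+\tfrac14d^2\big)+O(\varepsilon)\notag\\
&=\tfrac34d^3+O(\varepsilon)\ge\tfrac12c_0^3,\label{sign2}
\end{align}
once $\varepsilon$ is fixed small enough. Thus $\tilde\eta$ depends only on $\Omega$, $\gamma$ and $\eta$.

Add \eqref{one} for $\zeta=\eta$ to twice \eqref{one} for $\zeta=\tilde\eta$. The first integral in \eqref{one} is at least $c\lambda I(p)$ for $\eta$, because $|\nabla\eta|\ge c_0$, and it is non-negative for $\tilde\eta$. By \eqref{sign1} and \eqref{sign2}, the boundary integrals on the left add up to at least $c_0^3J_\Sigma(p)-CJ_{\gamma_T}(p)$. Hence
\[
c\lambda I(p)+c_0^3J_\Sigma(p)\le3\int_Q\varrho^{-2}|p_t+\Delta p|^2+CJ_{\gamma_T}(p)+CI(p)+\frac C\lambda J_\Sigma(p).
\]
For $\lambda$ large, the left side absorbs the last two terms.
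\end{proof}

\noindent\textbf{Step 3: lifting $F_2$ and $F_3$.} For $0<\delta<T/4$ put $Q_\delta=\Omega\times(\delta,T-\delta)$ and $\Sigma_\delta=\Gamma\times(\delta,T-\delta)$. The function $\tau$ is bounded on $Q_\delta$. So for each constant $k>0$, (P1) provides a weak solution of
\begin{equation}\label{damped}
\begin{array}{ll}
-u_t-\Delta u+k\tau^2u=\nabla\cdot F_2&\text{in }Q_\delta,\\
\partial_\nu u+F_2\cdot\nu=F_3&\text{on }\Sigma_\delta,\\
u(T-\delta)=0&\text{in }\Omega.
\end{array}
\end{equation}
Write $D=\int_Q\varrho^{-2}\tau^2|F_2|^2+\int_\Sigma\varrho^{-2}\tau F_3^2$.

\begin{lemma}\label{lift}
There are $k$ and $C$, depending only on $\Omega$ and $\eta$, such that
\begin{equation}\label{ubound}
\int_{Q_\delta}\varrho^{-2}\big(\tau^2|\nabla u|^2+\tau^4u^2\big)+\int_{\Sigma_\delta}\varrho^{-2}\tau^3u^2\le CD .
\end{equation}
\end{lemma}

\begin{proof}
Let $\omega=\tau\varrho^{-1}$, so that the first integral in \eqref{ubound} is $E=\int_{Q_\delta}\omega^2(|\nabla u|^2+\tau^2u^2)$. By \eqref{par},
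\[
|\nabla\tau|\le C\tau^2,\qquad |\nabla\omega|\le C\tau\omega,\qquad |\omega_t|\le C\tau^2\omega .
\]
The trace inequality $\|v\|_{L^1(\Gamma)}\le C\|v\|_{W^{1,1}(\Omega)}$, applied to $v=\tau\omega^2u^2$, gives
\begin{equation}\label{trace}
\int_{\Sigma_\delta}\tau\omega^2u^2\le CE .
\end{equation}
Test \eqref{damped} with $\omega^2u$ and discard the non-negative term $\frac12\|(\omega u)(\delta)\|^2_{L^2(\Omega)}$. The inequalities of Young and Cauchy--Schwarz, together with \eqref{trace}, yield
\begin{align*}
\int_{Q_\delta}\omega^2\big(|\nabla u|^2+k\tau^2u^2\big)
&\le-\int_{Q_\delta}\Big(\omega\omega_tu^2+2\omega u\nabla\omega\cdot\nabla u+F_2\cdot\nabla(\omega^2u)\Big)+\int_{\Sigma_\delta}\omega^2F_3u\\
&\le\int_{Q_\delta}\omega^2\big(\tfrac12|\nabla u|^2+C_1\tau^2u^2\big)+CD^{1/2}E^{1/2},
\end{align*}
where $C_1$ and $C$ do not depend on $k$ or $\delta$. Taking $k=C_1+1$ gives $E\le CD$. With \eqref{trace}, this proves \eqref{ubound}.
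\end{proof}

\noindent\textbf{Step 4: conclusion.} Choose $\chi\in C_c^\infty(\delta,T-\delta)$ with $0\le\chi\le1$, $\chi=1$ on $[2\delta,T-2\delta]$ and $|\chi'|\le2/\delta$. Where $\chi'\ne0$ we have $\theta\ge1/(2\delta T)$, so $|\chi'|\le4T\theta\le4\tau$.

Let $p=\chi(\psi-u)$, extended by zero to $Q$. The terms containing $F_2$ and $F_3$ cancel in the weak formulation, so $p$ is the weak solution of
\[
-p_t-\Delta p=\chi(F_1+k\tau^2u)-\chi'(\psi-u),\qquad \partial_\nu p=0,\qquad p(T)=0 .
\]
The source is in $L^2(Q)$. Hence $p\in H^{2,1}(Q)$ by (P2), and Lemma \ref{neu} applies. From \eqref{ubound} and $1\le\lambda\le\tau$ we obtain
\[
\int_Q\varrho^{-2}|p_t+\Delta p|^2\le C\left(\int_Q\varrho^{-2}F_1^2+D+r_\delta\right),\qquad
\lambda I(\chi u)+J_\Sigma(\chi u)\le CD,
\]
where $r_\delta=\int_{Q\setminus Q_{2\delta}}\varrho^{-2}\tau^2\psi^2$. In particular $J_{\gamma_T}(p)\le2J_{\gamma_T}(\psi)+CD$. Since $\chi\psi=p+\chi u$, inequality \eqref{carlN} gives
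\[
\lambda I(\chi\psi)+J_\Sigma(\chi\psi)\le C\left(\int_Q\varrho^{-2}F_1^2+D+J_{\gamma_T}(\psi)+r_\delta\right),
\]
with $C$ independent of $\delta$. The function $\varrho^{-2}\tau^2$ is bounded on $Q$, so $r_\delta\to0$ as $\delta\to0$. Fatou's lemma now gives \eqref{carl}. \qed

\section{Null controllability problem}\label{sec3}

The passage from Theorem \ref{main} to controllability follows the usual scheme \cite{FI,FG}. In this section constants may also depend on $s$, $\lambda$, $T$ and the number $M$ below.

\begin{proposition}\label{linear}
Let $T,M>0$. Fix $\lambda\ge\lambda_*$ and then $s$ large enough. Suppose that $\|A\|_\infty$, $\|a\|_\infty$ and $\|b\|_\infty$ are at most $M$, that $y_0\in L^2(\Omega)$ and that $\hat\varrho_0g\in L^2(Q)$. Then \eqref{lin} has a null control satisfying \eqref{cost}, with $C$ independent of $A$, $a$, $b$, $g$ and $y_0$.
\end{proposition}

\begin{proof}
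For $h\in L^2(Q)$ let $\psi=\psi_h$ solve \eqref{adj} with $\psi_0=0$, $F_1=h-a\psi$, $F_2=A\psi$ and $F_3=-b\psi$. For any $f\in L^2(\gamma_T)$, the solution of \eqref{lin} satisfies
\begin{equation}\label{dual}
\int_Qyh-\int_{\gamma_T}f\psi_h=\int_Qg\psi_h+\int_\Omega y_0\psi_h(0)\qquad\forall h\in L^2(Q),
\end{equation}
and this identity determines $y$ in $L^2(Q)$. Put
\[
N(h)=\|\hat\varrho^{-1}h\|_{L^2(Q)}+\|\hat\varrho_0^{-1}\psi_h\|_{L^2(\gamma_T)} .
\]
Since $\tau\ge4s/T^2$, the left side of \eqref{carl} absorbs the terms containing $A$, $a$ and $b$ when $s$ is large. Also $\varrho^{-1}\le C\hat\varrho^{-1}$ and $\varrho_0^{-1}\le C\hat\varrho_0^{-1}$. Hence $\|\varrho_0^{-1}\psi\|_{L^2(Q)}\le CN(h)$.

Next multiply $\psi$ by a smooth function of $t$ equal to $1$ on $[0,T/2]$ and to $0$ on $[3T/4,T]$. By (P1),
\[
\sup_{t\le T/2}\|\psi(t)\|_{L^2(\Omega)}\le C\big(\|h\|_{L^2(\Omega\times(0,3T/4))}+\|\psi\|_{L^2(\Omega\times(T/2,3T/4))}\big)\le CN(h).
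\]
Consequently $\|\psi(0)\|_{L^2(\Omega)}+\|\hat\varrho_0^{-1}\psi\|_{L^2(Q)}\le CN(h)$.

The right side of \eqref{dual} is thus a bounded linear functional of the pair $(\hat\varrho^{-1}h,-\hat\varrho_0^{-1}\psi_h|_{\gamma_T})$, which ranges over a subspace of $L^2(Q)\times L^2(\gamma_T)$. Its norm is at most $C(\|\hat\varrho_0g\|_{L^2(Q)}+\|y_0\|_{L^2(\Omega)})$. Write its Riesz representative in the closure of that subspace as $(\hat\varrho y,\hat\varrho_0f)$. Then \eqref{cost} and \eqref{dual} hold, so $y$ is the solution associated with $f$. Finally, $y\in C([0,T];L^2(\Omega))$, $\hat\varrho y\in L^2(Q)$ and $\hat\varrho\ge e^{c/(T-t)}$. Together these force $y(T)=0$.
\end{proof}

\subsection{The semi-linear case}

\begin{proof}[Proof of Theorem \ref{control}]
Write $F(r)=F_0(r)r$ with $F_0(0)=F'(0)$. Then $F_0$ is continuous and bounded. Take $M>\max\{\|F_0\|_\infty,\|b\|_\infty\}$, and let $s$ and $C$ be as in Proposition \ref{linear}. For $z\in L^2(Q)$ consider the pairs $(y,f)$ that satisfy \eqref{cost} and solve \eqref{lin} with $A=0$ and $a=F_0(z)$. Let $\Lambda(z)$ be the set of their first components.

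Each $\Lambda(z)$ is non-empty and convex. By (P1), all these sets lie in one ball of $W$. The closure $\mathcal K$ of this ball in $L^2(Q)$ is convex, and it is compact by the Aubin--Lions lemma \cite{S}.

The graph of $\Lambda$ is closed. Indeed, let $z_j\to z$ and $y_j\to y$ in $L^2(Q)$, where $y_j\in\Lambda(z_j)$ has control $f_j$. Along a subsequence, $z_j\to z$ almost everywhere, $y_j\rightharpoonup y$ in $W$, and $\hat\varrho_0f_j\rightharpoonup\hat\varrho_0f$ in $L^2(\gamma_T)$ for some $f$. Then $F_0(z_j)y_j\to F_0(z)y$ in $L^2(Q)$, so the equation passes to the limit. So does \eqref{cost}, by lower semicontinuity.

The Kakutani--Fan--Glicksberg theorem \cite{G} states that a set-valued map of a non-empty compact convex subset of a locally convex space into itself has a fixed point, if its graph is closed and its values are non-empty and convex. Applied on $\mathcal K$, it gives $y\in\Lambda(y)$. This $y$ solves \eqref{semi} and satisfies \eqref{cost}. As before, $y(T)=0$.
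\end{proof}

\section{Conclusions and further problems}

The boundary analysis in Theorem \ref{main} reduces to the two pointwise inequalities \eqref{sign1} and \eqref{sign2}, and the rough data enter only through the energy estimate \eqref{ubound}. No integration by parts along $\Gamma$ is performed, and nothing is assumed about the boundary of $\gamma$. We have not treated variable diffusion coefficients, nor determined the smallest admissible growth of $s_*$ in $\lambda$.

\appendix

\section{Appendix: proof of Lemma \ref{eta}}\label{appA}

We use the classical method of displacing critical points \cite{FI}. If $n=1$, choose an endpoint in $\gamma$ and let $\eta$ be the distance to the other endpoint.

Let $n\ge2$ and take $\ell$ from (P3). Choose a ball $B$ centred at some $x_0\in\gamma$, with $\overline B\cap\Gamma\subset\gamma$ and $\nabla\ell\ne0$ on $\overline B$. Let $\chi_0\in C_c^\infty(B)$ be non-negative with $\chi_0(x_0)>0$. Let $\chi_1\in C_c^\infty(\Omega\setminus\overline B)$ equal $1$ near the compact set of critical points of $\ell$ in $\overline\Omega$. By Sard's theorem, the $C^1$ map $\nabla\ell:\mathbb R^n\to\mathbb R^n$ has arbitrarily small regular values $v$. Put
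\[
\eta_0(x)=\ell(x)+\varepsilon\chi_0(x)-\chi_1(x)\,v\cdot x .
\]
For small $\varepsilon>0$ and $|v|$, this function is positive on $U=\Omega\cup B'$, where $B'\subset B$ is a small ball centred at $x_0$. Its critical points in $\overline\Omega\cup\overline B$ lie in the interior of $\{\chi_1=1\}$ and solve $\nabla\ell=v$. They are therefore non-degenerate, and finite in number.

The open set $U$ is connected, and remains so when finitely many points are removed. Moving the critical points one at a time by the homogeneity lemma \cite[\S4]{M}, we obtain a smooth diffeomorphism $\Phi$ of $\mathbb R^n$ that sends them into $B'\setminus\overline\Omega$ and is the identity outside a compact subset of $U$. Then $\eta=\eta_0\circ\Phi^{-1}$ is positive in $\Omega$, has no critical point in $\overline\Omega$, and equals $\ell$ near $\Gamma\setminus\gamma$. \qed

\section{Appendix: necessity of the corrections}\label{appB}

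This appendix is not used in the proofs above. Take $\Omega=(0,1)$, $\gamma=\{1\}$, $T=2$ and $\eta(x)=x$. This $\eta$ has all the properties in Lemma \ref{eta}.

\begin{proposition}
In this setting, suppose that \eqref{villa} holds with a constant $C'=C'(s,\lambda)$ for all smooth solutions of \eqref{adj} with $F_2=0$.
\begin{enumerate}
\item[(a)] If $\lambda\ge1$ and $s\ge s_*$, then $C'\ge c\lambda$, with $c>0$ independent of $s$ and $\lambda$.
\item[(b)] If $s>0$ is fixed and $\lambda\to\infty$, then $C'$ grows faster than any power of $\lambda$. This remains true if the integral over $\Sigma$ is deleted from the left side of \eqref{villa}.
\end{enumerate}
\end{proposition}

The additional term $\int_Q\varrho^{-2}|\psi_t+\Delta\psi|$ of \cite{V} does not affect these conclusions. It disappears on replacing $\psi$ by $N\psi$, dividing by $N^2$ and letting $N\to\infty$. If a square was intended, it equals the term in $F_1$, since $F_2=0$.

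\begin{proof}
Put $r=t-1$, so that $\theta=1/(1-r^2)$. Fix $\chi\in C_c^\infty(-2,2)$ with $\chi=1$ on $[-1,1]$. In each case we choose $\psi$ and define $F_1=-\psi_t-\psi_{xx}$ and $F_3=\partial_\nu\psi$. Both functions $\psi$ vanish for $x\ge1/2$, so the observation term is zero.

(a) Let $\psi=\varrho\,\chi(4x)\chi(4r)e^{-s\lambda x}$. On its support, $s\lambda\le\tau\le2s\lambda e^{\lambda x}$. By \eqref{conj} and \eqref{bounds} with $\zeta=\eta$,
\[
\varrho^{-1}|F_1|\le C(s\lambda)^2e^{-(s-2)\lambda x}.
\]
At $x=0$ we have $\varrho^{-1}|F_3|\le Cs\lambda$. Since $s\ge4$, the parenthesis in \eqref{villa} is at most $C(s\lambda)^3$. On the other hand, $\int_\Sigma\varrho_0^{-2}\psi^2\ge\frac12\lambda(s\lambda)^3$.

(b) Here constants may depend on $s$. Let $h=e^{-2\lambda/3}$, so that $K=h^{-3}$, and let
\[
\psi=\chi(4x)\chi(r/h)\,G,\qquad G=(3-r/h)^{-1/2}\exp\Big(-\frac{x^2}{4(3h-r)}\Big).
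\]
Then $F_3=0$ and $G_t+G_{xx}=0$. Thus $|F_1|\le Ch^{-1}e^{-x^2/(20h)}$, and $F_1$ vanishes unless $|r|\ge h$ or $x\ge1/4$. For small $h$, on the support of $\psi$,
\[
\exp(-2sr^2h^{-3})\le e^{sK}\varrho^{-1}=\exp\big(s\theta e^{\lambda x}-s(\theta-1)K\big)\le\exp\big(2sh^{-3/4}-sr^2h^{-3}\big).
\]
The upper bound gives $e^{2sK}\int_Q\varrho^{-2}F_1^2\le e^{-c/h}$ for small $h$. The lower bound, used on $\{x\le h^{1/2},\ |r|\le h^{3/2}\}$, gives $e^{2sK}\int_Q\varrho_1^{-2}\psi^2\ge ch^2$. Hence $C'\ge ch^2e^{c/h}$.
\end{proof}

Finally we explain the form of \eqref{cost}, for general $\Omega$ and $T$. The weight $\varrho$ blows up exponentially at $t=0$, so $\varrho y\in L^2(Q)$ forces $y_0=0$. This is why the weights are frozen on $[0,T/2]$.

The weight on $g$ cannot be dropped either. Take $y_0=0$ and $g(x,t)=g_0(x,(T-t)/\varepsilon)$, with $0\ne g_0\in C_c^\infty(\Omega\times(1,2))$ and $\varepsilon$ small. Testing \eqref{semi} with $g$ gives, for every control,
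\[
\|g\|_{L^2(Q)}^2=\int_Q\big(F(y)g-y(g_t+\Delta g)\big)\le C\varepsilon^{-1}e^{-c/\varepsilon}\|\hat\varrho y\|_{L^2(Q)}\|g\|_{L^2(Q)} .
\]
Letting $\varepsilon\to0$ rules out a bound of the form $\|\hat\varrho y\|_{L^2(Q)}\le C\|g\|_{L^2(Q)}$.

\end{document}
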